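# Content Moderation, Welfare, and the Limits of Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

How much welfare survives when a profit-maximizing platform moderates content with an accurate technology, and how much can a regulator secure? We answer both questions in the model of Liu, Yildirim and Zhang (2021), extended to any continuum of users, any pattern of additive harm among them, and any removal probabilities. Welfare is users' utility gross of fees, and their values for a harm-free platform differ by at most a factor $\theta$.

With perfect technology, a subscription platform always delivers at least the fraction $1/(\frac32+\ln 2\theta)$ of first-best welfare. This exceeds 45% when $\theta=1$, and the constant is best possible. An advertising platform can always maximize profit while delivering no welfare at all, and it must do so in a connected market that it cannot fully cover.

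We then compare deterministic regulations based on observed conduct, requiring guarantees to withstand a small unknown group of harmful posters and small optimization errors. With perfect technology, taxing away advertising revenue while leaving fees and moderation free gives the best guarantee in every market. The constant above is therefore the exact limit of such regulation. A random audit of one user overcomes this limit and aligns the platform with the planner under any technology.

**keywords:** content moderation, revenue models, technology, welfare guarantees, regulation

## 1 Introduction

Debates about content moderation often assume that the main problem is inaccuracy. Classifiers miss abusive posts and remove innocent ones, so better classifiers should make users better off. But the platform decides what a better classifier is used for. A platform that can tell its users apart can also tell how much removal each of them will put up with.

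Liu, Yildirim and Zhang (2021), henceforth LYZ, showed that the answer to "how should we moderate?" depends on how a platform earns its revenue. In their model, an advertising platform may prefer an imperfect technology, whereas a subscription platform and a social planner prefer a perfect one. Their users are uniformly distributed on a line, their policies are thresholds, and these comparisons of technologies are checked on a numerical grid. They leave the design of regulation as an open problem.

We study three questions that follow from their work. First, how large can the welfare loss from self-interested moderation be? Second, does it disappear as technology improves? Third, what is the best regulation when the regulator does not know who is harmed by whom?

We keep LYZ's utilities from posting, reading and being pruned. We also keep their measure of welfare, which treats fees as transfers and excludes advertising revenue. We allow any population, any nonnegative additive harms, and any removal probability for each user. Let $\theta$ bound the ratio between users' values for a harm-free platform, and define

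$$C(\theta)=\tfrac32+\ln(2\theta).$$

Our central result is that, with perfect technology, a subscription platform's profit alone is at least $1/C(\theta)$ of first-best welfare. No larger constant holds in all markets. The bound does not depend on how severe, asymmetric or concentrated the harms are. A slightly weaker bound holds on every finite network. With an explicit discount, the bound also holds in some equilibrium when the platform sees only content and makes small errors.

Advertising behaves very differently. Any surplus that a user enjoys can be spent on pruning her more often, which makes room for another user. We call a market connected if it satisfies a continuity and ordering condition that includes LYZ's model. In a connected market that cannot be fully covered, welfare under advertising tends to zero as technology approaches perfection, while profit tends to its maximum.

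We use these results to solve a worst-case version of LYZ's regulatory problem. The regulator may observe the policy, the fee and all participation decisions, and may impose any deterministic schedule of fines and bounded subsidies. Its guarantee must hold when a small group of posters is more harmful than expected and the platform optimizes only approximately. With perfect technology, the best guarantee in each market equals the profit of an unregulated subscription platform. A tax on advertising attains it. To guarantee more, the regulator needs a different kind of instrument, and one random audit is enough.

Several papers develop related models of moderation. Madio and Quinn (2020) focus on advertisers' concern for brand safety. Hojati and Nault (2025) study hidden removal in a one-dimensional model close to LYZ's, where the effects work through users' beliefs. Our users know the policy. Dwork et al. (2023) give worst-case bounds for moderation windows, with community size as the objective. Khan and Wright (2021) study the regulation of moderation effort, and Cen and Shah (2021) design audits of filtering algorithms. Outside moderation, Cao et al. (2014) compare single and sequential prices under negative externalities, and Dworczak et al. (2024) characterize optimal membership mechanisms with rationing. We know of no earlier welfare guarantee for a moderating platform under arbitrary harms, nor of a matching limit on regulation.

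Some of our tools have earlier sources. Lowering every user to her participation constraint parallels minimal power control in wireless networks (Foschini and Miljanic, 1993; Yates, 1995). Integrating under an equal-revenue curve is standard in monopoly pricing (e.g., Roesler and Szentes, 2017). Our worst-case view of regulation follows Carroll (2015) and Guo and Shmaya (2019), and the latter also use the least valuable market consistent with observed conduct. The audit combines the subsidy of Loeb and Magat (1979) with the elicitation method of Becker, DeGroot and Marschak (1964).

Section 2 presents the model and compares the revenue models under perfect technology. Section 3 treats imperfect technology, Section 4 treats regulation, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

Users form an atomless standard Borel probability space $(X,\mu)$. All functions are measurable, and unlabeled integrals are with respect to $\mu$.

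User $x$ obtains $u(x)\in[0,\alpha]$ if her post survives and loses $c$ if it is removed. Reading gives her $v>0$, less the harm from surviving posts. A post by $z$ harms $x$ by $K(x,z)\ge0$, where $K$ is bounded. As in LYZ, $c>v$, so a user who is always pruned stays away. We place no upper bound on $c$. These primitives form a *market*, which the platform knows. We write

$$w=v+u,\qquad b=c+u,\qquad d=c-v,\qquad \theta=1+\alpha/v .$$

Thus $w=b-d\in[v,\theta v]$ is a user's value for a platform with no harm and no pruning. For a function $m$, let $Km(x)=\int K(x,z)m(z)\,d\mu(z)$.

A *policy* $s:X\to[0,1]$ gives each user's survival probability. If users participate with probabilities $a:X\to[0,1]$, the utility from joining is

$$U=\underbrace{su-(1-s)c}_{\text{posting utility}}+\underbrace{v-K(as)}_{\text{reading utility}}=bs-d-K(as).\tag{1}$$

LYZ's market is the uniform distribution on $[0,1]$ with $u(x)=\alpha x$ and $K(x,z)=z\,\mathbf 1\{z>x\}$.

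The platform announces a policy and a fee $p\in[0,\theta v]$, and users then decide whether to join. An *outcome* is a triple $(a,s,p)$ in which $a$ is an equilibrium: almost everywhere, $a=1$ where $U>p$ and $a=0$ where $U<p$. Its user base and welfare are

$$N=\int a,\qquad W=\int aU .$$

Users' *surplus* is $W-pN\ge0$. An advertising platform sets $p=0$ and earns $\zeta N$, where $\zeta>0$. A subscription platform earns $pN$.

A *technology* is a nonempty set of available policies. It is *perfect* if it contains all policies, so that the platform can both classify accurately and randomize. This differs from LYZ, where removal probabilities are tied to the error rate. A policy is *keep-or-ban* if it takes only the values 0 and 1.

Under perfect technology, let $N^A$ be the supremum of $N$ over outcomes with $p=0$. Let $\Pi^S$ be the supremum of $pN$ over all outcomes, and let $\Pi^B$ be its supremum under keep-or-ban policies. These values do not depend on equilibrium selection, because each is approached by policies with a unique equilibrium (Lemma A.1).

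First-best welfare $W^*$ is the supremum of $\int aU$ over all $a$ and $s$, whether or not participation is voluntary.

**Lemma 1.** *First-best welfare is $W^*=\max_{0\le a\le1}\int a(w-Ka)$. It is approached by outcomes with keep-or-ban policies and no fee. Every outcome satisfies $W\le W^*-d\int a(1-s)$.*

The planner thus uses moderation only to keep certain users away. Every post that is actually removed costs at least $c-v$ relative to the first best.

### 2.1 Advertising-Supported Platforms

Call a market *connected* if the following two conditions hold.

1. $X$ is a compact connected metric space, $\mu$ has full support, $u$ is continuous, and $x\mapsto K(x,\cdot)$ is continuous into $L^1(\mu)$.
2. If $K(x,z)=0$, then $u(x)\ge u(z)$ and $K(x,\cdot)\le K(z,\cdot)$.

The second condition says that a reader who is untroubled by $z$'s posts is at least as keen and as tolerant as $z$. It holds whenever $K>0$. LYZ's market is connected, because there $K(x,z)=0$ means $z\le x$.

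**Proposition 1 (Advertising model and welfare).** *Suppose technology is perfect. In every market, some profit-maximizing outcome of an advertising platform has $W=0$. If the market is connected and $N^A<1$, every profit-maximizing outcome has $W=0$.*

Pruning a satisfied user more often does not drive her away, and it makes the platform more pleasant for others. The platform uses this slack to admit more users, and it continues until nobody has any surplus left.

As an illustration, take LYZ's market with $\alpha=0$, $v=\frac14$ and $c=\frac12$. Their optimal threshold yields $N\approx0.71$ and $W\approx0.059$. Now let $s(x)=e^{-x^2}$ for $x\le\sqrt{\ln2}$, and ban everyone else. By (1), all admitted users can join with utility exactly zero. The user base rises to about $0.83$, and welfare vanishes.

More generally, Appendix A.3 shows that LYZ's market has $N^A<1$ whenever

$$\int_0^1\frac{x\,dx}{c+\alpha x}>\ln\frac{c}{c-v}.\tag{2}$$

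This includes $(v,\alpha,c)=(0.25,0.2,0.5)$, their example of an advertising platform that shares the planner's preference for perfect technology.

### 2.2 Subscription-Supported Platforms

**Proposition 2 (Subscription model and welfare).** *Suppose technology is perfect.*

*(i) In every market,*

$$\Pi^S\ \ge\ \Pi^B\ \ge\ \frac{W^*}{C(\theta)} .$$

*Hence every profit-maximizing outcome of a subscription platform has $W\ge W^*/C(\theta)$.*

*(ii) For all $v$ and $\alpha$, there are $u$ and $K$ on $[0,1]$ such that, for every $c>v$,*

$$\Pi^B=\frac{W^*}{C(\theta)},\qquad \Pi^S\le\frac{c+\alpha}{c-v}\cdot\frac{W^*}{C(\theta)},$$

*and some profit-maximizing outcome has $W=\Pi^S$. Letting $c\to\infty$ shows that the constant in (i) cannot be improved, for either profit or welfare.*

To see why the bound holds, imagine charging the planner $t$ for every user it admits, and let $N_t$ be the size of the community it then chooses. First-best welfare is the area under the curve $N_t$. These communities need not be nested, but the platform can sell each of them in two ways. It can admit the whole community at the fee $t$. It can also admit a random fraction, which dilutes every harm and supports a higher fee. Together, the two options place $N_t$ under a curve whose area is $C(\theta)\Pi^B$.

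Without externalities, the familiar worst-case ratio of welfare to monopoly profit is $1+\ln\theta$. Arbitrary harm among users adds only $\frac12+\ln2$ to this ratio.

Dilution is less obviously available when each user follows only a few others. Even so, little is lost.

**Proposition 3 (Finite networks).** *Replace the continuum by finitely many users of equal mass, with $K\ge0$ and $K(x,x)=0$. Some outcome with a keep-or-ban policy has subscription profit at least $W^*/\ln(256\,\theta/27)$.*

At $\theta=1$ this guarantee is about 44.5%, compared with about 45.6% in the continuum.

## 3 Welfare and Technology

### 3.1 Improving Technology

Call a sequence of technologies $T_n$ *asymptotically perfect* if every policy is the $L^1$ limit of policies $s_n\in T_n$. For example, suppose that in LYZ's market each post receives the score $x$ plus Gaussian noise, and that the platform may choose any removal probability for each score. These technologies are asymptotically perfect as the variance tends to zero.

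**Proposition 4 (Better technology and vanishing surplus).** *Let $T_n$ be asymptotically perfect. Fix any rule for selecting equilibria, and let the platform's choice under $T_n$ be optimal up to an error that tends to zero.*

*(i) Profit tends to $\zeta N^A$ under advertising and to $\Pi^S$ under subscription. The welfare that a planner can attain with $T_n$ tends to $W^*$.*

*(ii) In a connected market with $N^A<1$, welfare under advertising tends to zero.*

*(iii) In a connected market, welfare under subscription tends to $\Pi^S$, and users' surplus tends to zero.*

LYZ warn that an advertising platform may want too little accuracy. Once the platform can choose its removal probabilities, the opposite concern arises. Perfect technology is always best for profit, since noise can be added at will. Yet LYZ's market has positive welfare without moderation, because the most extreme users suffer almost no harm. Under (2), a sufficiently accurate classifier therefore leaves the users of an advertising platform worse off in total than no moderation at all.

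Both revenue models exhaust users' surplus in the limit. The subscription platform converts a guaranteed share of the first best into revenue, while the advertising platform spends all of it on enlarging the audience.

### 3.2 Errors and Private Tastes

The subscription guarantee does not require the platform to observe individual preferences. Suppose that each user has a type $y$ and an independent account number, uniform on $[0,1]$, which does not affect payoffs. The harm that she causes depends on her type only through a *content label* $\ell(y)$. Her posting utility and her sensitivity to others are private.

The platform chooses a quota $e(\ell)\in[0,1]$ for each label. A post survives with probability $1-\varepsilon$ if its author's account number is at most the quota, and with probability $\varepsilon$ otherwise. These are LYZ's symmetric errors, with their accuracy parameter $k=\frac12-\varepsilon$.

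**Proposition 5 (Subscription with imperfect technology).** *If $\varepsilon\le(c-v)/(c+\alpha)$ and $\varepsilon<v/c$, this technology has an outcome with*

$$W\ \ge\ pN\ \ge\ \Big(1-\frac{\varepsilon c}{v}\Big)^2\frac{W^*}{C(\theta)} .$$

The first condition is exactly LYZ's condition $k\ge\overline k$. The benchmark is still a planner who observes every taste and makes no errors. Unlike Proposition 2, this result concerns one equilibrium and does not assert uniqueness.

Some accuracy is necessary. Appendix A.3 gives markets in which a subscription platform with an uninformative technology delivers an arbitrarily small fraction of the welfare of a free, unmoderated platform.

## 4 Welfare and Policy Implications

We now allow the platform both sources of revenue. The regulator knows everything about the market except the harms $K$.

### 4.1 Regulating Observed Conduct

A *passive regulation* is a real-valued payment $\tau(a,s,p)$ from the platform to the regulator, bounded below. The platform's payoff is

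$$V=(\zeta+p)N-\tau(a,s,p).$$

This class includes penalties attached to takedown quotas, fee caps, limits on size, and rules against random enforcement. The payment may depend on exactly who participates and on how each user is treated. Reports from the platform add nothing, since it would send whichever report minimizes its payment. The definition excludes random experiments run by the regulator.

An *$\varepsilon$-perturbation* of $K$ is a bounded kernel $K'\ge K$ that differs from $K$ only in the harm caused by a set of posters of measure less than $\varepsilon$. These few posters may be very harmful. They lower first-best welfare by at most $\theta v\varepsilon$, because the planner can ban them.

The *guarantee* of $\tau$ in market $K$ is

$$G(\tau,K)=\lim_{\varepsilon\downarrow0}\ \inf W .$$

The infimum runs over all $\varepsilon$-perturbations $K'$ and all outcomes of $K'$ that maximize $V$ to within $\varepsilon$, with welfare computed in $K'$. The tolerance prevents the regulator from relying on indifference, for instance by confiscating all revenue and trusting the platform to choose the first best.

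**Proposition 6 (Optimal passive regulation).** *Suppose technology is perfect.*

*(i) For every passive regulation and every market, $G(\tau,K)\le\Pi^S(K)$.*

*(ii) The advertising tax $\tau=\zeta N$ attains this bound in every market.*

*(iii) The largest fraction of $W^*$ that passive regulation can guarantee across all markets with a given $\theta$, allowing any $c>v$, is exactly $1/C(\theta)$.*

*(iv) If the platform must remain free to use, every passive regulation has guarantee zero.*

Observed participation shows that users value the platform at $p$ or more, but it cannot show that they value it any higher. A few harmful posters could absorb the rest without changing anyone's decision, and the regulation would give the platform no appreciable reason to remove them. Fee revenue is thus the only welfare that conduct can certify. The best regulation lets the platform maximize it.

The optimal rule is the same in every market and says nothing about content. A regulator who cares about distribution can also tax fee revenue at a flat rate below 100% and return the proceeds to the whole population. This leaves the platform's ranking of outcomes unchanged.

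The size of the advertising tax reflects LYZ's definition of welfare. If advertising has social value $\beta\in[0,\zeta]$ per user, the proof of (i) and (ii) applies with $(p+\beta)N$ in place of $pN$. The optimal tax is then $\zeta-\beta$ per user. Its guarantee, $\sup(p+\beta)N$, is at least $1/(C(\theta)+1)$ of the largest value of $W+\beta N$ over outcomes, because $W\le C(\theta)\Pi^S$.

### 4.2 Regulating by Experiment

Suppose instead that the regulator collects all of the platform's revenue and runs an audit after users have joined. It draws one participant at random, draws $r$ uniformly from $[0,\theta v]$, and lets her either stay at the fee $r$ or leave. She decides in her own interest, with no side payment from the platform. If she stays, the platform receives $\theta vN$.

**Proposition 7 (A one-user audit).** *In every market and under every technology, the audited platform's expected revenue equals $W$. A risk-neutral platform therefore ranks outcomes, and costly investments in technology, exactly as the planner does.*

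The audit itself is a simple combination of classical ideas. Proposition 6 explains why it is needed: even complete transparency about a platform's conduct cannot provide the same guarantee.

## 5 Conclusion

With accurate moderation, the revenue model determines whether any welfare is assured. Subscription secures the fraction $1/(\frac32+\ln2\theta)$ of the first best under every pattern of additive harm, and advertising secures nothing. Under our worst-case criterion, no deterministic regulation of conduct improves on the subscription guarantee, while a random audit aligns incentives fully.

The analysis assumes one platform that knows the market, users who cannot change what they post, and externalities that are all negative. Competition, self-censorship and valuable content are natural next steps. Two quantitative questions also remain open: the exact constant for a fixed pruning cost $c$ when random removal is allowed, and the exact constant for finite networks.

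# Appendix

## A.1 Plans and Equilibria

Let $\mathcal A$ be the set of functions $X\to[0,1]$ with the weak topology of $L^2(\mu)$. We use two standard facts.

**(F1)** $\mathcal A$ is compact and metrizable. If $m_n\to m$ weakly in $\mathcal A$, then $Km_n\to Km$ pointwise, and hence in $L^2$ by bounded convergence. If also $a_n\to a$ weakly in $\mathcal A$, then $a_nKm_n\to aKm$ weakly.

**(F2)** Every $a\in\mathcal A$ is a weak limit of indicators of subsets of $\{a>0\}$. To see this, take refining finite partitions of $\{a>0\}$ that generate its $\sigma$-field. In each cell $Q$, use atomlessness to choose a subset of measure $\int_Qa$.

Every policy and fee admit an equilibrium, by the argument of Schmeidler (1973). The best responses to $a$ are the $a'\in\mathcal A$ with $\int a'(U-p)=\int(U-p)^+$. This correspondence has nonempty convex values and, by (F1), a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point.

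A *plan* is a triple $(a,s,p)$, with $a,s\in\mathcal A$ and $p\in[0,\theta v]$, such that

$$bs\ge d+p+K(as)\quad\text{a.e. on }\{a>0\}.\tag{A1}$$

Its size is $\int a$, and its surplus is $\int a(U-p)$. Every outcome is a plan. After changing $a$ on a null set, we may assume that (A1) holds everywhere on $\{a>0\}$. In particular, $s\ge d/(c+\alpha)$ there.

An outcome $(\mathbf 1_S,s,p)$ is *strict* if $s=0$ off $S$ and $U\ge p+\gamma$ on $S$ for some $\gamma>0$. Whatever others do, users in $S$ then strictly prefer to join and the rest strictly prefer not to. The equilibrium is therefore unique.

**Lemma A.1.** *For every plan $(a,s,p)$ there are strict outcomes $(\mathbf 1_{S_n},s_n,p_n)$ with $\mathbf 1_{S_n}\to a$ weakly, $p_n\le p$ and $p_n\to p$. If $s\equiv1$, the policies can be taken to be keep-or-ban.*

*Proof.* For $t\in(0,1)$, put

$$s^t=(1-t)s+t,\qquad a^t=(1-t)as/s^t\le a,\qquad p^t=(1-t)p .$$

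On $\{a>0\}$,

$$bs^t-d-K(a^ts^t)=(1-t)\big(bs-d-K(as)\big)+tw\ \ge\ p^t+tv .$$

By (F2), choose $A_j\subseteq\{a>0\}$ with $\mathbf 1_{A_j}\to a^t$ weakly. Let

$$S_j=\{x\in A_j:\ K(s^t\mathbf 1_{A_j})(x)\le K(s^ta^t)(x)+tv/2\}.$$

By (F1), $\mu(A_j\setminus S_j)\to0$, so $\mathbf 1_{S_j}\to a^t$ weakly. Removing users lowers harm, so $(\mathbf 1_{S_j},s^t\mathbf 1_{S_j},p^t)$ is strict with $\gamma=tv/2$. Finally, $a^t\to a$ pointwise as $t\to0$, and a diagonal sequence gives the result. If $s\equiv1$, then $s^t\equiv1$. ∎

**Lemma A.2.** *(i) Every sequence of plans has a subsequence whose sizes, fees and surpluses converge to those of a plan. If every term has $s\equiv1$, so does the limit.*

*(ii) For every plan, there is an outcome with the same $a$ and $p$ and with zero surplus.*

*(iii) $N^A$ is the maximum size of a plan with $p=0$, and $\Pi^S$ is the maximum of $pN$ over plans. Both are attained by outcomes with zero surplus. Moreover, $\Pi^B$ is the maximum of $pN$ over plans with $s\equiv1$.*

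*Proof.* (i) Put $m_n=a_ns_n$. Then $0\le m_n\le a_n$, and (A1) reads

$$bm_n-(d+p_n+Km_n)a_n\ge0 .$$

The surplus is the integral of the left side. Pass to a subsequence along which $a_n\to a$ and $m_n\to m$ weakly and $p_n\to p$. By (F1), the inequalities and the integral pass to the limit. Set $s=m/a$ where $a>0$, and $s=1$ elsewhere.

(ii) Define $s_0=s\mathbf 1_{\{a>0\}}$ and

$$s_{j+1}=\mathbf 1_{\{a>0\}}\,\frac{d+p+K(as_j)}{b}.$$

By (A1), $s_1\le s_0$. Since $K\ge0$, the sequence decreases to a fixed point. Under that policy, $U=p$ where $a>0$ and $U\le-d$ elsewhere, so $a$ is an equilibrium.

(iii) The maxima over plans exist by (i). The claims about $N^A$ and $\Pi^S$ follow from (ii). A keep-or-ban outcome has $s=1$ on $\{a>0\}$, so it yields a plan with $s\equiv1$. Conversely, Lemma A.1 approximates any such plan by keep-or-ban outcomes. ∎

**Lemma A.3.** *In a connected market, suppose that a plan has positive surplus. Then some plan has a strictly higher fee and at least the same size. If the original size is below 1, some plan has the same fee and a strictly larger size.*

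*Proof.* Let the plan be $(a,s,p)$, and define the continuous functions

$$r=\frac{d+p+K(as)}{b},\qquad r'=\frac{d+p+K(ar)}{b}.$$

By (A1), $r\le s$ on $\{a>0\}$. Hence $r'\le r$ everywhere, and $a$ vanishes off the compact set $D=\{r\le1\}$. Positive surplus means that $P=\{a>0,\ r<s\}$ has positive measure.

We claim that $r'<1$ on $D$. Otherwise $r'(x)=r(x)=1$ for some $x$. Then $K\big(a(s-r)\big)(x)=0$, so $K(x,z)=0$ for some $z\in P$. The second condition for a connected market gives $r(x)\le r(z)<s(z)\le1$, a contradiction.

By compactness, we can choose $\eta>0$ such that the open set $O=\{(1+\eta)r'<1\}$ contains $D$. Choose $\delta\in(0,1]$ with $\delta\|K\|_\infty\le\eta d/2$, and put

$$\tilde s=\min\{1,(1+\eta)r'\},\qquad \tilde a=a+\delta(1-a)\mathbf 1_O .$$

Then $\tilde a$ vanishes off $O$, and $K(\tilde a\tilde s)\le(1+\eta)K(ar)+\eta d/2$. On $O$,

$$b\tilde s=(1+\eta)\big(d+p+K(ar)\big)\ \ge\ d+p+\eta d/2+K(\tilde a\tilde s).$$

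Thus $(\tilde a,\tilde s)$ forms a plan with either of the fees $p$ and $p+\eta d/2$. Since $\tilde a\ge a$, the first assertion follows.

For the second, it suffices to show that $\int_O(1-a)>0$ when $\int a<1$. This is clear if $O=X$. Otherwise $O\neq D$, because a connected space has no nonempty proper subset that is both open and closed. The set $O\setminus D$ is then open and nonempty, so it has positive measure, and $a=0$ on it. ∎

## A.2 Proofs of the Results in the Main Text

For $t\in[0,\theta v]$, define

$$\Phi(t)=\max_{a\in\mathcal A}\int a(w-t-Ka).$$

A maximizer $a_t$ exists by (F1). It satisfies

$$w-Ka_t\ge t\quad\text{a.e. on }\{a_t>0\}.\tag{A2}$$

Otherwise, deleting the users who violate (A2) would remove a negative contribution and weakly lower everyone else's harm. Thus $(a_t,1,t)$ is a plan.

**Proof of Lemma 1.** For any $a$ and $s$, put $m=as\le a$. Then

$$\int aU=\int wm-d\int(a-m)-\int aKm\ \le\ \Phi(0)-d\int(a-m),$$

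because $\int aKm\ge\int mKm$. So $W^*\le\Phi(0)$. Applying Lemma A.1 to $(a_0,1,0)$ gives strict keep-or-ban outcomes with no fee. By (F1), their welfare tends to $\Phi(0)$. All three claims follow. ∎

**Proof of Proposition 1.** When $p=0$, welfare equals surplus. Lemma A.2(iii) gives the first claim. In a connected market, a plan with $p=0$, size $N^A<1$ and positive surplus could be enlarged by Lemma A.3. This would contradict Lemma A.2(iii). ∎

**Proof of Proposition 2.**

*Part (i).* Write $R=\Pi^B$ and $N_t=\int a_t$. The function $\Phi$ is convex and 1-Lipschitz, with $\Phi(0)=W^*$ and $\Phi(\theta v)=0$. Since $\Phi(t')\ge\Phi(t)-(t'-t)N_t$, we have $\Phi'(t)=-N_t$ wherever the derivative exists. Therefore

$$W^*=\int_0^{\theta v}N_t\,dt.\tag{A3}$$

Because $(a_t,1,t)$ is a plan, Lemma A.2(iii) gives $N_t\le R/t$.

For $t\le v/2$, let $\lambda=v/(2(v-t))\le1$. By (A2), on $\{a_t>0\}$,

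$$w-K(\lambda a_t)=(1-\lambda)w+\lambda(w-Ka_t)\ \ge\ (1-\lambda)v+\lambda t=\frac v2 .$$

So $(\lambda a_t,1,v/2)$ is also a plan, which gives $N_t\le4R(v-t)/v^2$. Substituting both bounds into (A3),

$$W^*\le R\int_0^{v/2}\frac{4(v-t)}{v^2}\,dt+R\int_{v/2}^{\theta v}\frac{dt}{t}=R\Big(\frac32+\ln2\theta\Big).$$

The claim about welfare follows from $W\ge pN$.

*Part (ii).* Let users be uniform on $[0,1]$. Take $u=w-v$ and $K(x,z)=h(x)\mathbf 1\{z<x\}$, where

$$w(x)=v\min\Big\{\theta,\ \max\Big\{1,\frac1{4x}\Big\}\Big\},\qquad
h(x)=\begin{cases}0,&x\le\frac14,\\[2pt] v\,\dfrac{4x-1}{4x^2},&\frac14\le x\le\frac12,\\[4pt] v,&x\ge\frac12,\end{cases}$$

and $w(0)=\theta v$. Both functions are continuous, $w$ is nonincreasing, and $h$ is nondecreasing. Define

$$f(x)=w(x)-xh(x)=\begin{cases}v\min\{\theta,1/(4x)\},&x\le\frac12,\\ v(1-x),&x\ge\frac12.\end{cases}$$

Then $xf(x)\le v/4$ for all $x$. Admitting everyone without pruning gives

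$$W^*\ge\int_0^1f=v\Big(\frac14+\frac14\ln2\theta+\frac18\Big)=\frac v4\,C(\theta).$$

Now take any outcome with $N>0$. Let $y$ be the essential supremum of the set $\{a>0\}$, and let $M=\int as\le y$. Applying (A1) along participants who approach $y$ gives

$$p\le w(y)-h(y)M\le w(M)-h(M)M=f(M).$$

Hence $pM\le v/4\le W^*/C(\theta)$. Under a keep-or-ban policy $M=N$, so part (i) gives $\Pi^B=W^*/C(\theta)$. In general $M\ge Nd/(c+\alpha)$, which gives the bound on $\Pi^S$. Lemma A.2(iii) supplies a profit-maximizing outcome with $W=\Pi^S$. ∎

**Proof of Proposition 3.** After rescaling $K$, we may use counting measure. The upper bound in the proof of Lemma 1 does not use atomlessness. Since $K(x,x)=0$, the objective defining $\Phi(t)$ is affine in each coordinate, so it is maximized by the indicator of a set $S_t$. Thus $W^*=\Phi(0)$, and (A3) holds with $N_t=|S_t|$.

Deleting one member cannot improve the objective. So for every $x\in S_t$,

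$$\sum_{z\in S_t}\big(K(x,z)+K(z,x)\big)\le w(x)-t .$$

Let $R$ be the largest keep-or-ban profit. Admitting $S_t$ at the fee $t$ gives $N_t\le R/t$.

Next we use the local switching argument of Lovász (1966). Split $S_t$ into two parts so as to maximize the total weight $K(x,z)+K(z,x)$ across the split. Each user has at most half of her weight within her own part, since otherwise moving her would increase that total. If only the larger part is admitted, each of its members has utility at least

$$w(x)-\frac{w(x)-t}{2}\ge\frac{v+t}{2}.$$

Hence $N_t\le4R/(v+t)$, and

$$W^*\le R\int_0^{v/3}\frac{4\,dt}{v+t}+R\int_{v/3}^{\theta v}\frac{dt}t=R\ln\frac{256\,\theta}{27}.\qquad∎$$

**Proof of Proposition 4.** Fix a strict outcome $(\mathbf 1_S,s,p)$ with slack $\gamma$. Take $s_n\in T_n$ with $s_n\to s$ in $L^1$, and let $a_n$ be any equilibrium for $(s_n,p)$. On $S$,

$$U_n\ge p+\gamma-b|s_n-s|-\|K\|_\infty\|s_n-s\|_1 .$$

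Off $S$, we have $U_n\le bs_n-d$. Hence $a_n\to\mathbf 1_S$ in measure, and size and welfare converge to those of the strict outcome.

By Lemma A.1 and the proof of Lemma 1, strict outcomes approach each of $N^A$ (with $p=0$), $\Pi^S$ and $W^*$. No technology can exceed these values. This proves (i).

Suppose that the surplus of the platform's choices does not tend to zero. By (i) and Lemma A.2, some profit-maximizing plan then has positive surplus. Lemma A.3 rules this out under subscription, and also under advertising when $N^A<1$. Since welfare is surplus plus $pN$, (ii) and (iii) follow. ∎

**Proof of Proposition 5.** By Lemma A.2(iii) and Proposition 2, some plan $(a,1,p)$ has $p\int a\ge W^*/C(\theta)$. Averaging over account numbers preserves (A1), so we may assume that $a$ depends only on the type.

Put $\lambda=1-\varepsilon c/v$. Since $b/w\le c/v$, we have $(1-\varepsilon)b-d\ge\lambda w$. Define a target level of harm and the set of types who would accept it:

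$$H=(1-\varepsilon)\lambda Ka,\qquad B=\{y:\ (1-\varepsilon)b-d-H\ge\lambda p\}.$$

On $\{a>0\}$, we have $(1-\varepsilon)b-d-H\ge\lambda(w-Ka)\ge\lambda p$. So $\lambda a\le\mathbf 1_B$.

Charge the fee $\lambda p$ and set the quotas

$$e(\ell)=\frac{\mathbb E[\lambda a\mid\ell]}{\mathbb E[\mathbf 1_B\mid\ell]}\in[0,1],$$

with $0/0=0$. Suppose that exactly the users in $B$ who are within their quota join. Their labels have the same measure as under $\lambda a$. The user base is therefore $\lambda\int a$, and the harm is exactly $H$.

By the definition of $B$, every user within her quota is choosing optimally. Every other user would obtain at most $\varepsilon b-d\le0$, so staying away is optimal. This is an outcome with profit $\lambda^2p\int a$. ∎

**Proof of Proposition 6.**

*Parts (i) and (iv).* Fix $\varepsilon>0$. Let $\overline V$ be the supremum of $V$ over all outcomes of all $\varepsilon$-perturbations of $K$. It is finite because $\tau$ is bounded below. Choose a perturbation $K_1$, with exceptional set $Z_1$, and an outcome $(a,s,p)$ of $K_1$ with $V>\overline V-\varepsilon$. Write $U_1$ for its utility function.

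If $N=0$, this outcome is $\varepsilon$-optimal in $K_1$ and has $W=0$. Otherwise, choose $Z_2\subseteq\{a>0\}$ with $0<\mu(Z_2)<\varepsilon-\mu(Z_1)$, and define

$$K_2(x,z)=K_1(x,z)+\frac{(U_1(x)-p)^+\,\mathbf 1_{Z_2}(z)}{\int_{Z_2}as}.$$

This is again an $\varepsilon$-perturbation of $K$. Under $K_2$, the same triple gives utility $\min\{U_1,p\}$. It is therefore still an outcome, and its welfare is $pN$. Its payoff $V$ has not changed, so it is $\varepsilon$-optimal in $K_2$ by the definition of $\overline V$.

Since $K\le K_2$, the triple is a plan in the original market. Lemma A.2(iii) gives $pN\le\Pi^S(K)$, which proves (i). Restricting the argument to outcomes with $p=0$ proves (iv).

*Part (ii).* Under the advertising tax, $V=pN$. Let $K'$ be an $\varepsilon$-perturbation with exceptional set $Z$. If $(a,s,p)$ is a plan under $K$, then $(a\mathbf 1_{X\setminus Z},s,p)$ is a plan under $K'$. Hence $\Pi^S(K')\ge\Pi^S(K)-\theta v\varepsilon$. Every $\varepsilon$-optimal outcome of $K'$ therefore satisfies

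$$W\ge pN\ge\Pi^S(K)-(1+\theta v)\varepsilon .$$

Letting $\varepsilon\to0$ proves (ii).

*Part (iii).* Combine (i) and (ii) with the two parts of Proposition 2. ∎

**Proof of Proposition 7.** Participants have $0\le U\le\theta v$, so the audited user stays with probability $U/(\theta v)$. A single user has measure zero, so the audit does not alter the equilibrium. If $N>0$, expected revenue is

$$\theta vN\cdot\frac1N\int a\,\frac{U}{\theta v}=W .$$

If $N=0$, both revenue and welfare are zero. ∎

## A.3 Two Examples

**Condition (2).** Suppose that LYZ's market has $N^A=1$. By Lemma A.2(iii), it has a plan with $a\equiv1$ and $p=0$. Put

$$g(x)=d+\int_x^1zs(z)\,dz .$$

By (A1), $g\le bs\le b$ almost everywhere. Thus $g(0)\le c$, $g(1)=d$, and $-g'(x)/g(x)\ge x/(c+\alpha x)$ almost everywhere. Integrating gives $\int_0^1x/(c+\alpha x)\,dx\le\ln(c/d)$. So (2) implies $N^A<1$.

**An uninformative technology.** Let $v=1$ and $\alpha=0$, and allow only constant policies $s\equiv\sigma$. Groups 1, 2 and 3 each have a small mass $\delta$, and group 4 contains everyone else. Write $a_i$ for the participation rate of group $i$. Choose $K$ so that the harms before pruning are

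$$H_1=0,\qquad H_2=(1-\delta)a_1,\qquad H_3=2a_2,\qquad H_4=2a_3+a_4/2 .$$

Nobody joins if $\sigma=0$. For $\sigma>0$, group $i$ has $U-p=\sigma(q-H_i)$, where $q=c-(d+p)/\sigma\le1-p$.

If $q\le0$, then $a_4=0$. If $0<q<1-\delta$, then successively $a_1=1$, $a_2=0$, $a_3=1$ and $a_4=0$. Serving group 4 therefore requires $p\le\delta$ and earns at most $\delta$. By contrast, $\sigma=1$ and a fee close to 1 earn nearly $2\delta$. A subscription platform thus excludes group 4 and has $W\le3\delta$.

With no fee and no moderation, groups 1, 2 and 4 join, and $W\ge(1-3\delta)/2$. The ratio of the two welfare levels tends to zero with $\delta$.
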